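# How Much of a User-Edit Is in Its Edit Distance? The Exact Value of Cost Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

When a user edits an LLM's response, the system can record the edited text or only its Levenshtein distance from the response. We ask what can be learned from this number alone. We work in the model of Misra et al. [1], where the user produces the mode of the KL-regularized optimal policy with probability at least $\gamma$. For any finite realizable policy class and any fixed $\gamma$, polynomially many costs suffice to perform as well as that mode, with no coverage or eluder dimension assumption. In the worst case they achieve nothing more. The best attainable edit cost is exactly $1/(2\gamma)$ times that of the optimal policy, and the best attainable regularized sub-optimality is exactly $\beta\ln(1/\gamma)$. The degree of the polynomial is $\Theta(1/\gamma)$. For $\gamma>1/2$, the regret does not grow with the number of rounds. In contrast, an agent that is told only expected costs can need exponentially many rounds. Our main tool is a bound on sets of strings with few distinct edit distances.

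## 1 Introduction

Writing and coding assistants receive a steady stream of corrections from their users [2]. Misra et al. [1] observed that each correction can be read as a label, as a preference, or as a cost. The cost is a single integer, and it is the only one of the three that remains available when a provider does not store what its users write.

Existing theory treats this integer as generic bandit feedback. One fits its mean by regression and optimizes against the fit. The resulting bounds depend on coverage and eluder dimension offline [1], and on eluder dimension online [3]. Both quantities can be exponential in the response length. These analyses do not use the fact that the cost is a distance.

A distance, however, says something about where the edited text lies. In the model of [1], the user edits any response into a particular string $y^\star$ with probability at least $\gamma$. A $\gamma$ fraction of the costs are therefore exact distances to $y^\star$. Three things make them hard to use. The remaining costs may be misleading and may form the majority. A context need never repeat, so the agent may get only one measurement of each hidden string. Finally, Levenshtein distance is not a sum over positions, and one shift can conceal many differences.

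We determine what these measurements are worth. We give algorithms that compete with $y^\star$ for every finite realizable policy class, and lower bounds showing that the resulting guarantees are the best possible. In particular, costs alone match the edit cost of the optimal policy in polynomially many rounds if and only if $\gamma\ge1/2$. We also show that the useful information can disappear when costs are averaged.

## 2 Preliminary

**Notation.** Let $\Sigma\supseteq\{0,1,2\}$ be a vocabulary of size $V\ge3$. The response space $\mathcal Y$ consists of all strings of length at most $H$, including the empty string $\emptyset$. We write $|u|_a$ for the number of occurrences of the token $a$ in $u$. The Levenshtein distance $\Delta(y,y')\le H$ is the least number of insertions, deletions and substitutions that turn $y$ into $y'$.

**User-edits.** Following [1], a user is an unknown distribution $q(y'\mid x,y)$ over edits of a response $y$ in context $x$. Let $c(x,y)=\mathbb E_{y'\sim q(\cdot\mid x,y)}\Delta(y,y')$ and
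$$J_\beta(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi(\cdot\mid x)}\Big[c(x,y)+\beta\ln\frac{\pi(y\mid x)}{\pi_{\rm ref}(y\mid x)}\Big].$$
Thus $J_0$ is the plain edit cost. For the given $\beta>0$, the minimizer of $J_\beta$ is $\pi^\star\propto\pi_{\rm ref}\,e^{-c/\beta}$, and
$$\mathtt{SubOpt}(\pi):=J_\beta(\pi)-J_\beta(\pi^\star)=\beta\,\mathbb E_{x\sim\rho}\,\mathrm{KL}\big(\pi(\cdot\mid x)\,\|\,\pi^\star(\cdot\mid x)\big).\tag{1}$$
Let $y^\star(x)$ be the mode of $\pi^\star(\cdot\mid x)$, with ties broken in a fixed order.

**Formal Learning Setup.** We use the online phase of the protocol in [1], with the edited text withheld.

> **Protocol 1: Cost-only learning.** The agent knows $\pi_{\rm ref}$, $\beta$, $\gamma$ and a policy class $\Pi$. For $t=1,\dots,T$:
> 1. A context $x_t\sim\rho$ arrives and the agent chooses $y_t\in\mathcal Y$.
> 2. The user privately draws $y'_t\sim q(\cdot\mid x_t,y_t)$.
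> 3. The agent observes and pays $c_t=\Delta(y_t,y'_t)$.
>
> The agent may then output a policy $\hat\pi$.

A *mean-only* agent observes the exact value $c(x_t,y_t)$ in place of $c_t$. We define the regret against the mode as
$$R_T=\mathbb E\sum_{t=1}^T\big(c_t-c(x_t,y^\star(x_t))\big).$$

## 3 Learning from Edit Distances

Each $\pi\in\Pi$ defines a hypothesis $h(x)=\arg\max_y\pi(y\mid x)$. Both algorithms keep a distribution $w_t$ over these hypotheses, starting from the uniform one. Let $\nu_t$ be the law of $h(x_t)$ under $h\sim w_t$. This is the agent's belief about $y^\star(x_t)$.

### 3.1 Learning from Any User

The belief may be spread over exponentially many responses, so the agent cannot try them all. Set $k=\lceil2/\gamma\rceil$. Corollary 3 below writes $\nu_t=\sum_i\mu_i$ as a sum of at most $A=(HV)^{O(1/\gamma)}$ nonnegative measures, which we call arms. Arm $i$ has total mass $p_i$ and a response $y^{(i)}$. There are two kinds.

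- For a **direct arm**, $\mu_i$ is concentrated on $y^{(i)}$.
- For a **probe arm**, each value of $\Delta(y^{(i)},\cdot)$ has $\mu_i$-mass at most $p_i/k$.

On a probe arm, the true hypothesis predicts the cost with probability at least $\gamma$. Whatever the user does, at most a $\gamma/2$ fraction of the arm's mass predicts it. We turn this gap into a loss estimate for exponential weights [8].

> **Algorithm 1: Play or probe.** Inputs: a step size $\eta$ and a known penalty $b(x,h)\in[0,B]$. Let $G=2H/\gamma$. In round $t$:
> 1. Decompose $\nu_t$, draw arm $i$ with probability $p_i$, play $y^{(i)}$, and observe $c_t$.
> 2. For a direct arm set $g(u)=c_t$. For a probe arm set $g(u)=2H\big(1-\gamma^{-1}\mathbf 1\{\Delta(y^{(i)},u)=c_t\}\big)$.
> 3. For each $h$, with $u=h(x_t)$, set $\hat\ell_t(h)=\mathbf 1\{p_i\ge\eta G\}\,\dfrac{\mu_i(u)\,g(u)}{\nu_t(u)\,p_i}$.
> 4. Set $w_{t+1}(h)\propto w_t(h)\exp\big(-\eta(\hat\ell_t(h)+b(x_t,h))\big)$.

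To minimize edit cost we take $b=0$ and $B=0$. The penalty is used only for the regularized objective.

### 3.2 Learning from a Strong User

When $\gamma>1/2$, it suffices to choose a response on which the hypotheses disagree about the cost. We then apply the multiplicative update of noisy binary search [7].

> **Algorithm 2: Play or split.** In round $t$:
> 1. If some response has $\nu_t$-mass above $1/2$, play it. Otherwise play the response given by Lemma 4.
> 2. Multiply by $2\gamma$ the weight of each $h$ with $\Delta(y_t,h(x_t))=c_t$, and normalize.

## 4 Theoretical Analysis of Cost Feedback

### 4.1 Setup and Assumptions

Our user assumption is that of [1], with a uniform lower bound $\gamma$. We clear the denominators in their balance equation, so zero probabilities are allowed.

**Assumption 1 (User Distribution).** For some $\gamma\in(0,1)$ and all $x,y,y'$,
$$\pi^\star(y\mid x)\,q(y'\mid x,y)=\pi^\star(y'\mid x)\,q(y\mid x,y'),\qquad q(y^\star(x)\mid x,y)\ge\gamma.$$

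**Assumption 2 (Realizability).** We have $\pi^\star\in\Pi$ and $2\le|\Pi|<\infty$.

Unlike [1], we do not require $\Pi$ to be closed under editing. The first lemma shows why the mode is a useful target. Write $\delta_h$ for the policy that always plays $h(x)$.

**Lemma 1 (Value of the Mode).** Under Assumption 1,
$$J_0(\delta_{y^\star})\le\frac{J_0(\pi^\star)}{2\gamma},\qquad \mathtt{SubOpt}(\delta_{y^\star})\le\beta\ln\frac1\gamma.$$

The next lemma is our main tool. For $k\ge1$, let $\mathcal P_k\subseteq\mathcal Y$ contain the strings in which all but at most $96k$ positions hold one common token from $\{0,1,2\}$. Then $|\mathcal P_k|\le3(H+1)(HV)^{96k}$. Let $M_k=(H+1)^4(HV^2)^{288k}$.

**Lemma 2 (Many Strings Give Many Distances).** If $\mathcal U\subseteq\mathcal Y$ and $|\mathcal U|>M_k$, then for some $y\in\mathcal P_k$ the function $\Delta(y,\cdot)$ takes at least $k$ values on $\mathcal U$.

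**Corollary 3 (Decomposition).** Every distribution on $\mathcal Y$ is a sum of at most $A=M_k+|\mathcal P_k|$ direct and probe arms.

**Lemma 4 (Splitting).** If a distribution $\nu$ on $\mathcal Y$ has no atom of mass above $1/2$, then for some $y\in\mathcal Y$ every value of $\Delta(y,\cdot)$ has $\nu$-mass at most $1-1/(7V)$.

### 4.2 Results

All proofs are in Appendix A. We begin with the upper bounds.

**Theorem 1 (General User Result).** Under Assumptions 1 and 2, let $C=10H\sqrt A/\gamma=(HV)^{O(1/\gamma)}$. With a suitable step size, Algorithm 1 satisfies $R_T\le C\sqrt{T\ln|\Pi|}$. Consequently,
$$\mathbb E\sum_{t=1}^Tc_t\le\frac{T\,J_0(\pi^\star)}{2\gamma}+C\sqrt{T\ln|\Pi|}.$$
With a suitable penalty, it yields a policy $\hat\pi$ with
$$\mathbb E\,\mathtt{SubOpt}(\hat\pi)\le\beta\ln\frac1\gamma+\Big(C+3\beta\ln\frac1\gamma\Big)\sqrt{\frac{\ln|\Pi|}{T}}.$$

**Theorem 2 (Strong User Result).** Under Assumptions 1 and 2 with $\gamma>1/2$, Algorithm 2 satisfies, for every $T$,
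$$\mathbb E\,\#\{t\le T:y_t\ne y^\star(x_t)\}\le\frac{14V\ln|\Pi|}{(2\gamma-1)^2},\qquad R_T\le\frac{14HV\ln|\Pi|}{(2\gamma-1)^2}.$$

For the lower bounds, a *hard family* is a finite set of users on a single context. They share $\pi_{\rm ref}$, $\beta$ and $\Pi$, and each satisfies Assumptions 1 and 2. Expectations include a uniform draw of the user.

**Theorem 3 (Optimality of Both Limits).** Fix $\gamma\in(0,1)$ and $\epsilon>0$. For all sufficiently large $H$ there is a hard family with $\ln|\Pi|\le H\ln V$ and a common value $J_0(\pi^\star)=\Theta(H)$ such that, for $T\le V^{\gamma H/4}$, every cost-only agent has
$$\mathbb E\sum_{t=1}^Tc_t\ge(1-\epsilon)\frac{T\,J_0(\pi^\star)}{2\gamma},\qquad\mathbb E\,\mathtt{SubOpt}(\hat\pi)\ge(1-\epsilon)\,\beta\ln\frac1\gamma.$$

**Theorem 4 (Optimality of the Degree).** Let $\gamma\le1/5$, $H\ge\gamma^{-3}$, $s=\lfloor(1/\gamma-1)/4\rfloor$ and $\epsilon>0$. There is a hard family with $|\Pi|\le H^s$ and $c(y^\star),J_0(\pi^\star)\le\epsilon$ on which every cost-only agent has
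$$\mathbb E\sum_{t=1}^Tc_t\ge\gamma T/2\qquad\text{for all }T\le\tfrac12(2\gamma^2H)^s.$$

**Theorem 5 (Means Are Not Enough).** Let $\gamma\in(0,1)$, $d=\lfloor(1-\gamma)H/2\rfloor\ge1$ and $\epsilon>0$. There is a hard family with $|\Pi|=(V-1)^d$ and $c(y^\star),J_0(\pi^\star)\le\epsilon$ on which every mean-only agent has
$$\mathbb E\sum_{t=1}^Tc_t\ge\gamma T/2\qquad\text{for all }T\le\tfrac12(V-1)^d.$$

**Discussion of Trade-Offs.** Theorems 1 and 3 place a sharp boundary between strong and weak users. For $\gamma\ge1/2$, the unregularized regret $\mathbb E\sum_tc_t-TJ_0(\pi^\star)$ of [1] has a sublinear bound with a polynomial leading factor. It can even be negative, since $\pi^\star$ is regularized. For $\gamma<1/2$, it can be $\Omega(HT)$ for exponentially many rounds. The loss comes from withholding the text: in the family of Theorem 3, an edit of $y^\star$ is an exact sample from $\pi^\star$.

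Theorem 4 shows that the factor $C$ must be $H^{\Omega(1/\gamma)}$. Theorem 5 separates realized costs from their means. At $\gamma=3/4$, Algorithm 2 has regret $O(H^2V\ln V)$ on that family, while mean-only agents have linear regret for exponentially many rounds. The same barrier applies to any guarantee that holds for all bounded noise with the correct mean, as regression-based guarantees do, because such noise can be simulated from the mean.

## 5 Conclusion and Limitations

Edit distances let an agent perform as well as the mode of the optimal policy, but they can conceal the rest of that policy. This fixes the worst-case value of cost feedback for both objectives in [1].

Our guarantees are statistical, and the algorithms enumerate $\Pi$. The constant in the exponent of Theorem 1 is large, and we do not claim that Theorem 2 is tight. Probes are not natural text, so we rely on Assumption 1 holding for every response. Their edit cost is fully charged, but the regularized guarantee concerns only the output policy. The hard families contain zero probabilities. We report no experiments.

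## References

[1] D. Misra, A. Pacchiano, T.-C. Chi, G. Gao. Principled fine-tuning of LLMs from user-edits: A medley of preference, supervision, and reward. arXiv:2601.19055.

[2] G. Gao, A. Taymanov, E. Salinas, P. Mineiro, D. Misra. Aligning LLM agents by learning latent preference from user edits. NeurIPS, 2024.

[3] H. Zhao, C. Ye, W. Xiong, Q. Gu, T. Zhang. Logarithmic regret for online KL-regularized reinforcement learning. arXiv:2502.07460.

[4] Z. Hu, X. Li, D. Woodruff, H. Zhang, S. Zhang. Recovery from non-decomposable distance oracles. ITCS, 2023.

[5] P. Ruth, M. Lladser. Levenshtein graphs: Resolvability, automorphisms & determining sets. arXiv:2107.06951.

[6] Near-optimal non-adaptive recovery for edit distance and dynamic time warping. arXiv:2612.19393.

[7] E. Emamjomeh-Zadeh, D. Kempe. A general framework for robust interactive learning. arXiv:1710.05422.

[8] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

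[9] B. Natarajan. On learning sets and functions. Machine Learning, 1989.

[10] S. Hart. A note on the edges of the $n$-cube. Discrete Math., 1976.

[11] K.-W. Chang, A. Krishnamurthy, A. Agarwal, H. Daumé III, J. Langford. Learning to search better than your teacher. arXiv:1502.02206.

[12] Y. Shibukawa, T. Tsuchiya, S. Sakaue, K. Yamanishi. Bandit and delayed feedback in online structured prediction. arXiv:2502.18709.

[13] K. Wang, K. Zhou, R. Wu, N. Kallus, W. Sun. The benefits of being distributional: Small-loss bounds for reinforcement learning. NeurIPS, 2023.

[14] T. Lattimore, C. Szepesvári. Exploration by optimisation in partial monitoring. COLT, 2020.

[15] P. Delsarte. Four fundamental parameters of a code and their combinatorial significance. Information and Control, 1973.

# Appendix

## A Proofs

### A.1 A Consequence of the Balance Equation

**Proof of Lemma 1.** Fix $x$ and omit it. Summing the balance equation with $y'=y^\star$ over $y$ gives
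$$\pi^\star(y^\star)=\sum_y\pi^\star(y)q(y^\star\mid y)\ge\gamma.$$
The second claim follows from (1).

The matrix $\pi^\star(y)q(y'\mid y)\Delta(y,y')$ is nonnegative and symmetric, with zero diagonal. Its entries sum to $\mathbb E_{\pi^\star}c$. The row and the column of $y^\star$ each sum to $\pi^\star(y^\star)c(y^\star)$. Hence $\mathbb E_{\pi^\star}c\ge2\gamma\,c(y^\star)$. Averaging over $x$ gives the first claim. ∎

### A.2 Properties of the Edit Distance

An alignment of $y$ with $u$ is a sequence of columns. Each is a match, a substitution, a deletion of a token of $y$, or an insertion of a token of $u$. We call a token *unmatched* if its column is not a match.

Fix a padding token $a$, and call the positions where $y$ differs from $a$ its *marks*. If $|y|=|u|=\ell$ and $y$ has $m$ marks, define the *excess*
$$e_a(y,u)=\Delta(y,u)-(\ell-m-|u|_a).$$

**Lemma 5 (Excess).** The excess is the minimum, over alignments, of
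$$\#\{\text{deletions}\}+\#\{\text{unmatched marks of }y\}+\#\{\text{unmatched copies of }a\text{ in }u\}.$$
It is zero if and only if $u$ agrees with $y$ at every mark.

*Proof.* An alignment with $s$ deletions has $s$ insertions and $\ell-s$ other columns. With $n$ matches, it costs $\ell+s-n$. Each match uses either a mark of $y$ or a copy of $a$ in $u$, and not both. This gives the formula.

Zero excess forces the position-by-position alignment, with every mark matched. Conversely, if $u$ agrees with $y$ at every mark, that alignment also matches every copy of $a$ in $u$. ∎

**Proof of Lemma 2.** Put $r=3k$ and $K=32r=96k$.

*Step 1: Find a cube.* By the pigeonhole principle, more than $(HV^2)^{3K}$ strings of $\mathcal U$ share their length $\ell$ and their counts of the tokens $0$, $1$ and $2$. By Lemma 8, there are $3K$ positions, with two tokens at each, such that these strings realize every combination of the tokens.

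Each pair of tokens omits one of $0,1,2$. We may therefore keep $K$ positions $i_1<\dots<i_K$ whose pairs all omit the same $a\in\{0,1,2\}$.

Index the combinations by $\xi\in\{0,1\}^K$. Let $y_\xi\in\mathcal P_k$ have length $\ell$, combination $\xi$ at these positions, and $a$ elsewhere. For each $\zeta\in\{0,1\}^K$, choose one of our strings $u_\zeta$ that realizes $\zeta$. Write $e(\xi,\zeta)=e_a(y_\xi,u_\zeta)$. Then:

- $e(\xi,\zeta)$ differs from $\Delta(y_\xi,u_\zeta)$ by a constant independent of $\xi$ and $\zeta$;
- flipping one bit of $\xi$ changes $e(\xi,\zeta)$ by at most one;
- $e(\zeta,\zeta)=0$, by Lemma 5.

*Step 2: Small excess is rare.* We claim that, for each $\zeta$,
$$\#\{\xi:e(\xi,\zeta)\le r\}\le2^{K/2}.\tag{2}$$
For such a $\xi$, Lemma 5 gives an alignment with $s$ deletions, $s$ insertions and at most $r-s$ unmatched marks. Read it from left to right and write a word as follows. For the $j$-th mark, write $\mathsf M$ if it is matched and the bit $\xi_j$ otherwise. Write $\mathsf I$ for each insertion and $\mathsf D$ for each deletion. A deleted mark contributes its bit followed by $\mathsf D$.

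This word determines $\xi$. The bits of unmatched marks are recorded. If the $j$-th mark is matched, its token is the token of $u_\zeta$ at position
$$i_j+\#\{\mathsf I\text{ so far}\}-\#\{\mathsf D\text{ so far}\}.$$

The word has length $K+2s\le34r$, and at most $2r$ of its symbols differ from $\mathsf M$. Pad it with $\mathsf M$ to length $34r$, which does not affect the decoding of the $K$ marks. The number of possible words is at most
$$4^{2r}\sum_{i\le2r}\binom{34r}{i}\le(68\mathrm e)^{2r}<2^{16r}=2^{K/2}.$$
This proves (2).

*Step 3: Each level is common.* For $1\le j\le r$, let
$$L_j=\{\xi:e(\xi,\zeta)=j\text{ for some }\zeta\}.$$
Let $Q$ be a connected component of the cube with $L_j$ removed, and pick $\zeta\in Q$. The integer function $e(\cdot,\zeta)$ vanishes at $\zeta$, changes by at most one along edges, and never equals $j$ on $Q$. It is therefore below $j$ throughout $Q$. By (2), $|Q|\le2^{K/2}$.

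By Lemma 9, at least $K|Q|/2$ edges leave $Q$, and they all end in $L_j$. Summing over components gives
$$\tfrac K2\,(2^K-|L_j|)\le K|L_j|.$$
Hence $|L_j|\ge2^K/3$.

By averaging, some $\xi$ lies in at least $r/3=k$ of the sets $L_1,\dots,L_r$. The string $y_\xi$ has at least $k$ distinct distances to $\mathcal U$. ∎

**Proof of Corollary 3.** Start with the given distribution as a residual measure, and with one empty probe arm for each $y\in\mathcal P_k$. While the residual has more than $M_k$ support points, Lemma 2 gives a string $y\in\mathcal P_k$ and $k$ support points at distinct distances from it. Let $\alpha$ be the least residual mass among these points. Move mass $\alpha$ from each of them to the arm of $y$.

Each step preserves the probe condition and shrinks the support. When the process stops, make each remaining point a direct arm. ∎

**Proof of Lemma 4.** Let $U\sim\nu$ and $\alpha=1/(7V)$. Suppose the conclusion fails. Then every $y$ has a value $v(y)$ with $\Pr[\Delta(y,U)\ne v(y)]<\alpha$. Let $\ell=v(\emptyset)$. For $|u|\le\ell$, let $P(u)$ be the probability that $U$ has length $\ell$ and prefix $u$.

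This event is determined by the distances from $U$ to the five strings
$$\emptyset,\qquad0^\ell,\qquad1^\ell,\qquad u0^{\ell-|u|},\qquad u1^{\ell-|u|}.$$
The first gives $|U|$. When $|U|=\ell$, the next two give $|U|_0$ and $|U|_1$. The last two then give their excesses, with padding tokens $0$ and $1$ respectively. Every position of $u$ is a mark in at least one of them. By Lemma 5, both excesses vanish exactly when $u$ is a prefix of $U$.

A union bound now shows that $P(u)<5\alpha$ or $P(u)>1-5\alpha$. The second case holds for $u=\emptyset$. If it holds for $u$ and $|u|<\ell$, some one-token extension has probability above $(1-5\alpha)/V\ge5\alpha$, so it holds for that extension. Continuing to length $\ell$ gives an atom of mass above $1-5\alpha>1/2$, a contradiction. ∎

### A.3 Analysis of the Algorithms

Let $h^\star=y^\star$ denote the true hypothesis.

**Proof of Theorem 1.** Condition on the past and on $x_t$. Write $\mathbb E_t$ for the conditional expectation, and let $u^\star=y^\star(x_t)$. Define
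$$W_t=\sum_{i\text{ direct}}p_i\,c(x_t,y^{(i)})+H\sum_{i\text{ probe}}p_i.$$
Both $\mathbb E_tc_t$ and $\sum_hw_t(h)c(x_t,h(x_t))$ are at most $W_t$. We need three properties of the estimates.

*The true hypothesis is not overcharged.* On a probe arm, $c_t=\Delta(y^{(i)},u^\star)$ with probability at least $\gamma$, so $g(u^\star)$ has nonpositive mean. On a direct arm with $\mu_i(u^\star)>0$, its mean is $c(x_t,u^\star)$. Since $\sum_i\mu_i(u^\star)=\nu_t(u^\star)$,
$$\mathbb E_t\hat\ell_t(h^\star)\le c(x_t,u^\star).\tag{3}$$

*The average hypothesis is charged enough.* On a probe arm, for every possible $c_t$,
$$\sum_u\mu_i(u)g(u)\ge2Hp_i\Big(1-\frac1{k\gamma}\Big)\ge Hp_i.$$
On a direct arm this sum has mean $p_i\,c(x_t,y^{(i)})$. The arms with $p_i<\eta G$ have total mass at most $\eta AG$. Hence
$$\mathbb E_t\langle w_t,\hat\ell_t\rangle\ge W_t-\eta AGH.\tag{4}$$

*The second moment is bounded.* We have $|g|\le G$ and $\mu_i\le\nu_t$, so $\eta|\hat\ell_t|\le1$. When arm $i$ is drawn,
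$$\langle w_t,\hat\ell_t^2\rangle\le G^2\sum_u\frac{\mu_i(u)^2}{\nu_t(u)p_i^2}\le\frac{G^2}{p_i}.$$
Therefore
$$\mathbb E_t\langle w_t,\hat\ell_t^2\rangle\le AG^2.\tag{5}$$

Let $b_t=b(x_t,\cdot)$ and $\Lambda=3AG^2+2B^2$. Apply Lemma 10 to $\hat\ell_t+b_t$ and use (3)–(5). With $\eta=\sqrt{\ln|\Pi|/(\Lambda T)}$, we get
$$\mathbb E\sum_t\big[W_t+\langle w_t,b_t\rangle-c(x_t,y^\star(x_t))-b_t(h^\star)\big]\le\frac{\ln|\Pi|}\eta+\eta T\Lambda=2\sqrt{\Lambda T\ln|\Pi|}.\tag{6}$$
Here $2\sqrt\Lambda\le7H\sqrt A/\gamma+3B$. Taking $b=0$ and $B=0$ bounds $R_T$. Lemma 1 then bounds the total cost.

For the regularized claim, take
$$b(x,h)=-\beta\ln\pi_{\rm ref}(h(x)\mid x),\qquad B=H+\beta\ln(1/\gamma).$$
Discard in advance every hypothesis whose penalty exceeds $B$ at some context. The true hypothesis remains, because
$$\gamma\le\pi^\star(y^\star(x)\mid x)\le e^{H/\beta}\pi_{\rm ref}(y^\star(x)\mid x).$$

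Output $\hat\pi=\frac1T\sum_t\sum_hw_t(h)\delta_h$. We have $J_\beta(\delta_h)=\mathbb E_x[c(x,h(x))+b(x,h)]$, and $w_t$ is independent of $x_t$. By convexity of $J_\beta$, the left side of (6) is at least $T\,\mathbb E[J_\beta(\hat\pi)-J_\beta(\delta_{y^\star})]$. Finally, $2\sqrt\Lambda\le C+3\beta\ln(1/\gamma)$, and Lemma 1 completes the proof. ∎

**Proof of Theorem 2.** Let $\lambda=2\gamma$. Let $\alpha_t$ be the $\nu_t$-mass of the strings $u$ with $\Delta(y_t,u)\ne\Delta(y_t,y^\star(x_t))$.

If $c_t=\Delta(y_t,y^\star(x_t))$, then $\ln w_t(h^\star)$ increases by
$$-\ln\big(1-(1-1/\lambda)\alpha_t\big)\ge(1-1/\lambda)\alpha_t.$$
Otherwise it decreases by at most $(\lambda-1)\alpha_t$. The first case has conditional probability at least $\gamma$, so the expected increase is at least
$$\alpha_t\big[\gamma(1-1/\lambda)-(1-\gamma)(\lambda-1)\big]=\tfrac12(2\gamma-1)^2\alpha_t.$$
The total increase is at most $\ln|\Pi|$. Thus $\mathbb E\sum_t\alpha_t\le2\ln|\Pi|/(2\gamma-1)^2$.

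Suppose $y_t\ne y^\star(x_t)$. If $y_t$ has mass above $1/2$, then $\alpha_t>1/2$. Otherwise Lemma 4 gives $\alpha_t\ge1/(7V)$. This bounds the expected number of such rounds. Each contributes at most $H$ to $R_T$, and the other rounds contribute zero in expectation. ∎

### A.4 Lower Bounds

There is one context throughout, and we omit it.

**Lemma 6 (Hidden Set).** Let $\mathcal G$ be a uniformly random $j$-subset of a set of $N$ responses. Suppose the feedback at each $y\notin\mathcal G$ has a law $P_y$ that does not depend on $\mathcal G$. Then every agent has $\Pr[y_t\in\mathcal G]\le tj/N$.

*Proof.* Run a copy of the agent whose feedback at $y$ is always drawn from $P_y$. Its responses are independent of $\mathcal G$. Couple it with the real run until the first response in $\mathcal G$, and take a union bound over $t$ rounds. ∎

**Proof of Theorem 3.** Set
$$d=\lfloor\gamma H/2\rfloor,\qquad\mathcal Z=(\Sigma\setminus\{0\})^d,\qquad N=|\mathcal Z|,\qquad j=\lceil1/\gamma\rceil,\qquad f=0^H.$$
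Every string of $\mathcal Z$ is at distance $d$ from $\emptyset$ and at distance $H$ from $f$. Fix $0<\theta<\min(\gamma,1-\gamma)/3$, and take $H$ large enough that $N\ge2j$.

*The users.* Users are indexed by the $j$-subsets $\mathcal G\subset\mathcal Z$. The table defines the target $\pi^\star$ and the user. The column headed "Other edits" assigns the remaining probability $1-\gamma$.

| Response $y$ | $\pi^\star(y)$ | Edit to $\emptyset$ | Other edits |
|---|---|---|---|
| $\emptyset$ | $\gamma$ | $\gamma$ | each $y'\ne\emptyset$ with probability $\pi^\star(y')$ |
| $y\in\mathcal G$ | $(1-\gamma-\theta-\theta^2)/j$ | $\gamma$ | no change |
| $y\in\mathcal Z\setminus\mathcal G$ | $\theta^2/(N-j)$ | $\gamma$ | $f$ |
| $f$ | $\theta$ | $\gamma$ | each $y'\in\mathcal Z\setminus\mathcal G$ with probability $\frac{(1-\gamma)\theta}{N-j}$, otherwise no change |
| any other | $0$ | $\gamma$ | the farther of $\emptyset$ and $f$ |

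Every pair satisfies the balance equation. Since $j\ge1/\gamma$ and $\theta<\gamma$, the unique mode is $\emptyset$. The law of the cost at each $y\notin\mathcal G$ does not depend on $\mathcal G$.

*A common reference policy.* The mean cost is $\gamma d$ on $\mathcal G$ and $\gamma d+(1-\gamma)H$ on $\mathcal Z\setminus\mathcal G$. Define $\beta>0$ by
$$e^{(1-\gamma)H/\beta}=\frac{(1-\gamma-\theta-\theta^2)(N-j)}{j\theta^2}.$$
Then $\pi^\star e^{c/\beta}$ is constant on $\mathcal Z$ and does not depend on $\mathcal G$. Normalize it to obtain $\pi_{\rm ref}$. Each user's optimal policy is now the stated target. Let $\Pi$ consist of these targets, so that $\ln|\Pi|\le j\ln N\le H\ln V$. For fixed $V$ and $\theta$, the value of $\beta$ tends to a positive constant as $H\to\infty$.

*Edit cost.* Every $y\notin\mathcal G$ has $c(y)\ge(1-\gamma)d$. Indeed, $c(\emptyset)=(1-\gamma-\theta)d+\theta H$ and $c(f)\ge\gamma H$, and all remaining such responses cost at least $(1-\gamma)H/2$. The table also gives
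$$\gamma(1-\gamma)d\le J_0(\pi^\star)\le2\gamma(1-\gamma)d+3\theta H.$$

Let $\delta=(T+1)j/N$. Since $V-1\ge V^{0.6}$ and $T\le V^{\gamma H/4}$, we have $\delta\to0$ as $H\to\infty$. Lemma 6 gives
$$\mathbb E\sum_tc_t\ge(1-\delta)(1-\gamma)dT.$$
As $H/d\le4/\gamma$, the first claim follows by taking $\theta$ small and then $H$ large.

*Sub-optimality.* Treat a sample from $\hat\pi$ as round $T+1$. Lemma 6 gives $\mathbb E\,\hat\pi(\mathcal G)\le\delta$, whereas $\pi^\star(\mathcal Y\setminus\mathcal G)=\gamma+\theta+\theta^2$. Apply data processing to the partition $\{\mathcal G,\mathcal Y\setminus\mathcal G\}$, and then Jensen's inequality. For $\delta\le1/2$,
$$\mathbb E\,\mathrm{KL}(\hat\pi\|\pi^\star)\ge(1-\delta)\ln\frac1{\gamma+2\theta}-\mathrm{Ent}(\delta),$$
where $\mathrm{Ent}$ is the binary entropy. The second claim follows from (1). ∎

The last two theorems hide the mode itself. The next lemma constructs users whose common reference policy does not reveal it.

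**Lemma 7 (Completion).** Let $\mathcal Z,\mathcal S\subset\mathcal Y$ be disjoint, with $N=|\mathcal Z|\ge2$. Suppose each $f\in\mathcal S$ is at a common distance $d_f$ from all of $\mathcal Z$. For each $z\in\mathcal Z$ and $y\notin\mathcal S\cup\{z\}$, let a row $q_z(\cdot\mid y)$ with $q_z(z\mid y)\ge\gamma$ be given. Suppose that for $y\in\mathcal Z\setminus\{z\}$ this row is supported on $\mathcal S\cup\{y,z\}$ and has mean cost $\kappa>0$, independent of $y$ and $z$.

Then, for any $\epsilon>0$, the remaining rows can be chosen so that:

1. the users $q_z$ form a hard family with $|\Pi|=N$;
2. user $q_z$ has $y^\star=z$ and $c(z),J_0(\pi^\star)\le\epsilon$;
3. the law of the cost at each $f\in\mathcal S$ does not depend on $z$.

*Proof.* Take a small $\theta>0$ and a number $a_z\in[1/2,1]$, to be chosen below. Let the weight $\omega$ equal $a_z$ at $z$, $\theta$ on $\mathcal S$, $\theta^2$ on $\mathcal Z\setminus\{z\}$, and zero elsewhere. For $f\in\mathcal S$, set
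$$q_z(y\mid f)=\theta\,q_z(f\mid y)\quad(y\in\mathcal Z\setminus\{z\}),\qquad q_z(z\mid f)=\gamma+\theta N-\sum_{y\in\mathcal Z\setminus\{z\}}q_z(y\mid f).$$
For $y\ne z$, set $q_z(y\mid z)=\omega(y)q_z(z\mid y)/a_z$. In these rows, all remaining probability goes to making no change.

For small $\theta$ the rows are distributions, and each gives $z$ probability at least $\gamma$. The balance equation holds with weights $\omega$. The cost at $f$ is $d_f$ with probability $\gamma+\theta N$ and zero otherwise, which proves claim 3. Also $c(z)=F_z/a_z$, where $F_z=O(\theta)$ does not depend on $a_z$.

Put $\beta=\kappa/\ln(\theta^{-2})$. Then $F_z/\beta\to0$ as $\theta\to0$. For small $\theta$, the intermediate value theorem gives $a_z\in[1/2,1]$ with
$$a_z\,e^{F_z/(a_z\beta)}=1.$$
Now $\omega e^{c/\beta}$ equals $1$ on all of $\mathcal Z$, and its values elsewhere do not depend on $z$. Normalize it to obtain $\pi_{\rm ref}$. The optimal policy of $q_z$ is then proportional to $\omega$, and its mode is $z$. Let $\Pi$ consist of these policies. Both $c(z)$ and $J_0(\pi^\star)$ are $O(\theta)$. ∎

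In such a family, every $y\ne z$ has $c(y)\ge\gamma$. Suppose the feedback at each $y\ne z$ does not depend on $z$. Lemma 6 then gives
$$\mathbb E\sum_{t=1}^Tc_t\ge\gamma T/2\qquad\text{for }T\le N/2.\tag{7}$$

**Proof of Theorem 4.** Let $r=2s$, so that $(2r+1)\gamma\le1$. By Bertrand's postulate there is a prime $m$ with $H/(2r^2)<m\le H/r^2$. Our hypotheses give $m>r$ and $m\ge2\gamma^2H$.

*The candidates.* We use a Reed–Solomon code. For each polynomial $P$ of degree below $s$ over $\mathbb F_m=\{0,\dots,m-1\}$, form a string of $r$ blocks, each of length $mr$. Block $i$ has a $1$ at position $rP(i)+1$ and zeros elsewhere. These strings form $\mathcal Z$. They have length $\ell=mr^2\le H$, and $N=m^s$.

Distinct candidates have distance between $r$ and $2r$. Substitutions give the upper bound. For the lower bound, two polynomials differ in at least $s+1$ blocks, so more than $r$ positions hold a $1$ in exactly one of the two strings. An alignment of cost below $r$ pairs only positions less than $r$ apart. All ones lie at positions congruent modulo $r$, so none of these unshared ones is paired with another $1$. They occupy more than $r$ distinct columns of cost one, a contradiction.

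Let $\mathcal S=\{0^{\ell-v}:r\le v\le2r\}$. The string $0^{\ell-v}$ is a subsequence of every candidate, so it is at distance exactly $v$ from each.

*The users.* For $y\in\mathcal Z\setminus\{z\}$, give probability $\gamma$ to $z$ and to each $0^{\ell-v}\in\mathcal S$ with $v\ne\Delta(y,z)$. Otherwise make no change. The cost then takes each value in $\{r,\dots,2r\}$ with probability $\gamma$.

For $y\notin\mathcal Z\cup\mathcal S$, the triangle inequality shows that $\Delta(y,\cdot)$ takes at most $2r+1$ values on $\mathcal Z$. Give probability $\gamma$ to one candidate at each of these distances, using $z$ for its own distance. Otherwise make no change.

Complete the users by Lemma 7. The law of the cost at each $y\ne z$ does not depend on $z$, so (7) applies. ∎

**Proof of Theorem 5.** Take $\mathcal Z=(\Sigma\setminus\{0\})^d$ and $\mathcal S=\{0^H\}$. For $y\notin\mathcal S\cup\{z\}$, let $\bar y=0^H$ if $|y|\le H/2$ and $\bar y=\emptyset$ otherwise. Let $D(y)=\max(|y|,d)$. Then
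$$\Delta(y,\bar y)\ge H/2,\qquad0\le D(y)-\Delta(y,z)\le d.$$
The user edits $y$ to $z$ with probability $\gamma$, and to $\bar y$ with probability
$$\frac{\gamma\,(D(y)-\Delta(y,z))}{\Delta(y,\bar y)}\le1-\gamma.$$
Otherwise the user makes no change. The mean cost is $\gamma D(y)$, which does not depend on $z$.

For $y\in\mathcal Z\setminus\{z\}$ we have $\bar y=0^H$ and mean cost $\gamma d$, so Lemma 7 applies. The feedback of a mean-only agent at each $y\ne z$ does not depend on $z$, and (7) finishes the proof. ∎

### A.5 Support Results

The following results are known.

**Lemma 8 (Natarajan's Lemma [9]).** Let $\ell\le H$, and suppose $\mathcal U\subseteq\Sigma^\ell$ has more than $(HV^2)^D$ elements. Then there are $D$ positions, with a pair of distinct tokens at each, such that $\mathcal U$ realizes all $2^D$ combinations.

*Proof.* We use the standard counting proof of the Sauer–Shelah lemma, due to Pajor. Call a set of positions with a pair of tokens at each a *box*. Say it is *shattered* if all its combinations are realized. We show by induction on $\ell$ that a nonempty set shatters at least as many boxes as it has elements, counting the empty box. The case $\ell=0$ is immediate.

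Split the set by its last token. If a box on the first $\ell-1$ positions is shattered by $j\ge1$ parts, then the whole set shatters that box and $\binom j2$ extensions of it. Since $1+\binom j2\ge j$, the induction follows.

At most $\sum_{i<D}(HV^2)^i\le(HV^2)^D$ boxes have fewer than $D$ positions. Hence some shattered box has at least $D$. ∎

**Lemma 9 (Edge Isoperimetry; Harper, see [10]).** A nonempty set $Q\subseteq\{0,1\}^K$ has at least $|Q|(K-\log_2|Q|)$ cube edges to its complement.

**Lemma 10 (Exponential Weights; see [8]).** Let $w_1$ be uniform on $n$ hypotheses, and let $w_{t+1}\propto w_te^{-\eta\ell_t}$ with $\eta\ell_t\ge-1$. For every $h$,
$$\sum_t\big(\langle w_t,\ell_t\rangle-\ell_t(h)\big)\le\frac{\ln n}\eta+\eta\sum_t\langle w_t,\ell_t^2\rangle.$$

*Proof.* The product of the normalizers $\langle w_t,e^{-\eta\ell_t}\rangle$ is at least $n^{-1}e^{-\eta\sum_t\ell_t(h)}$. Take logarithms, and use $e^{-v}\le1-v+v^2$ for $v\ge-1$ together with $\ln(1+v)\le v$. ∎

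## B Related Work

**Learning from edits and costs.** The protocol, the user model and both objectives are due to Misra et al. [1], who build on Gao et al. [2]. Their cost analysis is offline and reaches arbitrarily small sub-optimality, with a sample size that depends on concentrability and eluder dimension. Zhao et al. [3] obtain logarithmic regularized regret in terms of eluder dimension. Our theorems describe what is possible online when neither quantity is controlled. Work on bandit structured prediction competes with a reference policy and one-step deviations [11], or bounds a surrogate regret [12]. Wang et al. [13] use the distribution of costs to obtain small-loss bounds. In our setting, that distribution separates polynomial from exponential sample complexity.

**Recovering strings from distances.** The closest work on our geometric tools is by Hu et al. [4] and Ruth and Lladser [5], with later non-adaptive bounds in [6]. They identify one fixed string from many truthful distances. The idea of reading lengths and token counts from simple queries, which we use in Lemma 4, appears in [4, 5]. Our agent may get only one query per string, and most answers may be misleading. For Hamming distance, a size bound like that of Lemma 2 follows from Delsarte's bound on codes with few distances [15]. That argument uses the fact that the distance is a sum over positions. Ours replaces it with a count of alignments and isoperimetry on a shattered cube.

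**Algorithmic ingredients.** Algorithm 2 uses the multiplicative update of robust interactive learning [7]. There, feedback points along a shortest path to the target and is correct with probability above $1/2$. Lemma 4 makes the update effective when only a distance is reported. Algorithm 1 follows EXP4 [8] with deliberately biased loss estimates, as in partial monitoring [14]. Its new ingredient is the decomposition of an arbitrary belief into polynomially many arms.
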